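# Why Discrete Soft Actor-Critic Collapses: One Bit of Entropy and a Runaway Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Soft Actor-Critic (DSAC) raises its temperature whenever the policy entropy is below a target. Its entropy nevertheless collapses in practice, and removing the entropy bonus from the critic prevents this. We prove that the collapse already occurs in the tabular algorithm with a replay buffer, on every ergodic MDP with at least three actions and for all rewards in $[0,1]$. Let $\gamma$ be the discount factor, $\beta$ the temperature step size and $L=1/(\beta+1-\gamma)$. For large $L$, with probability $1-e^{-\Omega(L)}$ and over $e^{\Omega(L)}$ iterations, the policy entropy *summed over all states* averages at most $\ln 2+o(1)$. Under any higher target, the temperature grows exponentially throughout this period without restoring the entropy. The algorithm can also take exponentially long to find a reward that a uniformly random policy finds in constant time. In contrast, a critic with no bonus, or with a centered bonus, keeps the temperature bounded and attains at least the target entropy on average.

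## 1 Introduction

Soft Actor-Critic (Haarnoja et al., 2018) uses one temperature to regularize both the actor and the critic, and adapts it to keep the policy entropy near a target. Its discrete version, DSAC (Christodoulou, 2019), often performs badly. Xu et al. (2021) blame the choice of target, and Zhou et al. (2024) blame unstable updates and underestimated values.

Asad et al. (2025) located the problem experimentally. With an adaptive temperature, the entropy can collapse when the critic uses the actor's temperature. The algorithm performs well when the critic's entropy coefficient is zero or a tuned constant. Their theory does not account for this: it gives convergence for the coupled algorithm, and a bound with an additional bias for the decoupled one. We therefore ask:

> *Why does an entropy bonus in the critic destroy the entropy of the actor, and why does raising the temperature fail to restore it?*

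Yu et al. (2022) identified one harmful effect of the bonus: in episodic tasks, it rewards the agent for avoiding termination. They also observed losses in infinite-horizon tasks, where that explanation does not apply. Our MDPs have no termination, and the mechanism is different. The bonus raises the values of actions that are played, while the other values go stale. Stale actions are then played less and fall further behind. Raising the temperature does not help, because it enlarges the bonus in the same proportion.

**Contribution 1:** In Theorem 1, we prove a generic entropy budget. While the temperature stays within a constant factor, the cumulative probability placed outside $S+1$ state-action pairs is $O(1)$, where $S$ is the number of states. Theorem 2 deduces our main result. From a standard initialization, on every ergodic MDP, DSAC retains at most about one bit of entropy in the entire MDP for an exponentially long time, while its temperature grows exponentially.

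Familiar exponential lower bounds for softmax methods use specially constructed MDPs (Li et al., 2023). Our next result holds for every ergodic transition kernel.

**Contribution 2:** In Theorem 3 and Corollary 1, we prove an exponential separation between coupled and decoupled DSAC in the time needed to collect any reward. It holds however slowly the temperature is adapted.

**Contribution 3:** In Theorem 4, we show that the expected dynamics can diverge permanently, with explicit constants that cover $\gamma=0.99$ and 18 actions. Proposition 1 shows that decoupling prevents the runaway. Centering the bonus also prevents it, and introduces no bias.

## 2 Preliminaries

We consider a discounted MDP with $S\ge1$ states, $A\ge3$ actions, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma<1$. A *pair* is a state-action pair $x=(s,a)$. We write $\mathcal H$ for the Shannon entropy in nats. The MDP is *ergodic* if every deterministic stationary policy induces an irreducible Markov chain.

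A *skeleton* is a set of $S+1$ pairs containing at least one pair at each state. It thus offers two actions at one state and a single action everywhere else. For a policy $\pi$ and a table $q$, define

$$
\rho(\pi):=\min_{\mathcal K}\sum_{(s,a)\notin\mathcal K}\pi(a|s),\qquad Z(q):=\min_{\mathcal K}\max_{x\notin\mathcal K}q(x),
$$

where both minima range over skeletons.

Suppose that a distribution $p$ has mass at most $\psi$ outside a set of $j$ actions. The chain rule, together with the bound $2\sqrt\psi$ on the binary entropy, gives

$$
\mathcal H(p)\le\ln j+(2+\ln A)\sqrt\psi. \tag{1}
$$

Hence $\sum_s\mathcal H(\pi(\cdot|s))\le\ln2+S(2+\ln A)\sqrt{\rho(\pi)}$.

## 3 Tabular DSAC with a Replay Buffer

The algorithm maintains a table $q_t$, a temperature $\tau_t$ and a policy $\pi_t$. It starts from $\tau_0>0$ and any $q_0$ with entries in $[0,1]$. At iteration $t$, it plays $a_t\sim\pi_t(\cdot|s_t)$ and observes $s_{t+1}$. The buffer $\mathcal D_t$ holds the latest $\min\{N,t+1\}$ transitions. A minibatch $(s^i,a^i,\tilde s^i)_{i=1}^B$ is drawn uniformly from $\mathcal D_t$, with replacement. We write $\mathcal F_t$ for the history before $a_t$ is drawn.

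### 3.1 Policy Evaluation

The critic takes a semi-gradient step of size $\alpha\in(0,1)$ on the squared one-step error:

$$
q_{t+1}(x)=q_t(x)+\frac\alpha B\sum_{i:\,(s^i,a^i)=x}\big[r(x)+\gamma v_t(\tilde s^i)-q_t(x)\big].
$$

We compare three critics:

$$
v_t(s)=\langle\pi_t(\cdot|s),q_t(s,\cdot)\rangle+
\begin{cases}
\tau_t\,\mathcal H(\pi_t(\cdot|s)) & \textbf{(coupled)}\\
\zeta\,\mathcal H(\pi_t(\cdot|s)) & \textbf{(decoupled)}\\
\tau_t\,[\mathcal H(\pi_t(\cdot|s))-\ln A] & \textbf{(centered)}.
\end{cases}
$$

The coupled critic is the default. In the decoupled critic, $\zeta\ge0$ is a constant, and Asad et al. (2025) recommend $\zeta=0$. The centered critic is the mellowmax backup (Fox et al., 2016; Asadi and Littman, 2017). Yu et al. (2022) also proposed removing the bonus, or centering it by a running mean.

### 3.2 Policy Optimization

The actor maximizes the DSAC objective exactly, so $\pi_t(a|s)\propto\exp(q_t(s,a)/\tau_t)$. For the coupled critic, this gives

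$$
v_t(s)=\tau_t\ln\sum_a\exp(q_t(s,a)/\tau_t).
$$

The temperature follows the usual gradient rule with step size $\beta\in(0,1]$:

$$
\tau_{t+1}=\tau_te^{g_t},\qquad g_t:=\beta(\bar{\mathcal H}-\hat{\mathcal H}_t),\qquad \hat{\mathcal H}_t:=\frac1B\sum_i\mathcal H(\pi_t(\cdot|s^i)). \tag{2}
$$

We assume $\ln2<\bar{\mathcal H}<\ln A$, which includes the default target $0.98\ln A$. We set

$$
\delta:=\bar{\mathcal H}-\ln2,\qquad L:=\frac1{\beta+1-\gamma},\qquad \rho_t:=\rho(\pi_t),\qquad Z_t:=Z(q_t).
$$

## 4 Theoretical Guarantees

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $\mathcal P,S,A,N,B,\alpha,\bar{\mathcal H}$ and $\tau_0$, but **not on $\beta$, $\gamma$, $r$ or $q_0$**. All proofs are in the appendix.

We begin with a bound that does not depend on how the temperature is chosen. Let $\bar\tau_t:=\max_{j\le t}\tau_j$. An adapted temperature sequence is *tame* if, for all $t$,

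$$
|\ln(\tau_{t+1}/\tau_t)|\le\beta\ln A\qquad\text{and}\qquad\tau_t\ge\bar\tau_t/2.
$$

**Theorem 1 (Generic Entropy Budget).** *Run the coupled critic on an ergodic MDP with any tame temperature, and let $L\ge C$. There are almost surely finite stopping times $0=\sigma_0<\sigma_1<\cdots$, called checkpoints, with the following property. Let $\sigma$ be a checkpoint with $Z_\sigma\le cL\tau_\sigma$. Let $T\le\min\{1/\beta,e^{cL}\}$ be a positive integer, and let $\sigma^+$ be the first checkpoint at or after $\sigma+T$. Then, for $0\le k\le cL$,*

$$
\Pr\Big(\sum_{\sigma\le t<\sigma^+}\rho_t+\frac{(Z_{\sigma^+}-Z_\sigma)^+}{\tau_\sigma}\ge k\ \Big|\ \mathcal F_\sigma\Big)\le6e^{-ck}.
$$

Rule (2) needs order $1/\beta$ iterations to double the temperature. By Theorem 1, a doubling buys only $O(1)$ iterations' worth of probability outside a skeleton. Applying this repeatedly gives the main theorem.

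**Theorem 2 (Entropy Collapse and Temperature Runaway).** *Run coupled DSAC with rule (2) on an ergodic MDP, and fix $\eta\in(0,\delta)$. There is $c>0$, depending also on $\eta$, such that the following holds whenever $\beta+1-\gamma\le c$. With probability at least $1-e^{-cL}$, simultaneously for all integers $T\in[L,e^{cL}]$,*

$$
\frac1T\sum_{t<T}\rho_t\le\eta,\qquad
\frac1T\sum_{t<T}\sum_s\mathcal H(\pi_t(\cdot|s))\le\ln2+\eta,\qquad
\tau_T\ge\tau_0\,e^{\beta(\delta-\eta)T}.
$$

The target asks for entropy $\bar{\mathcal H}$ per state, while the theorem allows about $(\ln 2)/S$. No relation between $\beta$ and $1-\gamma$ is assumed. For example, $\beta=(1-\gamma)^{10}$ makes the temperature far slower than the critic, yet the temperature still reaches $\exp(\exp(\Omega(1/(1-\gamma))))$.

The runaway also erases the rewards from the logits. Recompute the table with zero rewards, using the same transitions, minibatches and temperatures, and call the result $q_t^\circ$. The log-sum-exp is monotone and commutes with adding constants, so $0\le q_t-q^\circ_t\le1/(1-\gamma)$ by induction. The log-probabilities of the two policies therefore differ by at most $1/((1-\gamma)\tau_t)$.

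Next, we show that the collapse can prevent the agent from seeing any reward.

**Theorem 3 (Lock-in).** *Consider an ergodic MDP, any skeleton $\mathcal K$ and any reward function that vanishes on $\mathcal K$. Let $q_0=0$, $1-\gamma\le c$ and $\beta\le c(1-\gamma)$. With probability at least $c$, coupled DSAC plays only pairs in $\mathcal K$, and so earns no reward, during the first $e^{c/(1-\gamma)}$ iterations.*

The other two critics behave differently.

**Proposition 1 (Bounded Critics).** *Run the decoupled or the centered critic on any MDP, setting $\zeta:=0$ for the latter. On every sample path, for all $t$ and $T\ge1$,*

$$
\tau_t\le\tau_{\max}:=\max\Big\{\tau_0,\frac{A(1+\zeta\ln A)}{(1-\gamma)\sqrt{8(\ln A-\bar{\mathcal H})}}\Big\},\qquad
\frac1T\sum_{t<T}\hat{\mathcal H}_t\ge\bar{\mathcal H}-\frac{\ln(\tau_{\max}/\tau_0)}{\beta T}.
$$

**Corollary 1 (Exponential Separation).** *In the setting of Theorem 3, use the centered critic or the decoupled critic with $\zeta=0$.*

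1. *If $r\ne0$, the probability of earning no reward in $T$ iterations is at most $Ce^{-cT}$.*
2. *If $r=1$ outside $\mathcal K$ and $T\ge C\beta^{-1}\ln\frac1{1-\gamma}$, the total reward in $T$ iterations is at least $cT$ with probability at least $1-Ce^{-cT}$.*

The constants in Theorems 1–3 are very conservative. To obtain explicit ones, we consider the *expected dynamics*. Let $\mu_t$ be any state distributions whose entries are at least $\mu>0$. Use rule (2) with $\hat{\mathcal H}_t=\sum_s\mu_t(s)\mathcal H(\pi_t(\cdot|s))$, and the coupled update

$$
q_{t+1}(s,a)=q_t(s,a)+\alpha\mu_t(s)\pi_t(a|s)\big[r(s,a)+\gamma\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}v_t(s')-q_t(s,a)\big].
$$

**Theorem 4 (Permanent Runaway).** *Let $\ell:=\gamma\ln2/(1-\gamma)$ and $\psi:=Ae^{2-\ell}$. Suppose that $\psi\le(1-\gamma)/2$, that $(2+\ln A)\sqrt\psi\le\delta/2$, and that*

$$
\frac{2\psi}{\delta(1-\gamma)}\le\frac\beta\alpha\le\frac{\mu(1-\gamma)^2}{16\bar{\mathcal H}}.
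$$

*In any MDP, select any two actions at each state. Consider the region in which $\tau\ge2/(1-\gamma)$, $|q/\tau-\ell|\le1$ on the selected pairs, and $0\le q/\tau\le1$ on the others. The expected dynamics never leave this region. Within it, the unselected actions have total probability at most $\psi$ at each state, and $\tau_{t+1}\ge e^{\beta\delta/2}\tau_t$.*

For $\gamma=0.99$, $A=18$ and the default target, the conditions hold whenever $2\cdot10^{-26}\le\beta/\alpha\le2\cdot10^{-6}\mu$.

**Comparison to existing results:** The convergence guarantees of Vieillard et al. (2020), Asad et al. (2025) and Labbi et al. (2026) concern a fixed regularization coefficient. The tabular analysis of Asad et al. also updates every pair at every iteration. Under such synchronous updates, the coupled and centered tables differ by a constant and generate identical policies. A synchronous analysis therefore cannot distinguish the algorithm in Theorem 2 from the centered one in Proposition 1. Likewise, at a fixed temperature the two critics have fixed points that differ by a constant. Centering thus preserves the soft-optimal policy and avoids the bias of decoupling.

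It is known that a positive reward shift acts like a pessimistic initialization (Sun et al., 2022), and this idea underlies our mechanism. Here the shift depends on the policy and scales with the temperature, which leads to the one-bit ceiling and the runaway. The collapse also resembles the localization of strongly reinforced processes (Pemantle, 2007), although we use no result from that theory. To our knowledge, Theorem 2 is the first proof of entropy collapse for DSAC.

## 5 Conclusion and Future Work

At long horizons, the coupled critic confines tabular DSAC to essentially $S+1$ pairs on every ergodic MDP. Temperature tuning turns this confinement into a runaway. Removing or centering the bonus allows the same tuning rule to restore the entropy.

Our results have three limitations. First, Theorems 1–3 are asymptotic in $L$ for a fixed MDP, buffer size and batch size, and they cover an exponentially long but finite period. Theorem 4 is explicit and permanent, but starts inside a specified region. Second, we assume an exact actor and no target network. Third, our model collapses even under very slow tuning. It therefore does not explain why a tuned fixed temperature or a smaller $\beta$ helps in the deep experiments of Asad et al. (2025).

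Open questions include (i) the dependence of the constants on $N$, $B$ and $S$; (ii) critics with coefficient $\kappa\tau_t$ for $0<\kappa<1$; and (iii) the effect of generalization across actions on stale values.

---

# Supplementary Material

**Organization of the Appendix.** Appendix A divides time into blocks, states the estimates for one block (Lemma 1), and derives the results of Section 4. Appendix B proves Lemma 1 from two helper lemmas.

## A Theoretical Results

### A.1 Blocks

Throughout this subsection, the MDP is ergodic, the critic is coupled, the temperature is tame and $L$ is large. In particular, $\gamma\ge1/2$. Define

$$
X_t:=\max_xq_t(x),\qquad m_t:=\min_s\max_aq_t(s,a).
$$

By induction, $0\le q_t\le(1+\bar\tau_t\ln A)/(1-\gamma)$. Tameness gives $\tau_t\ge\bar\tau_t/2\ge\tau_0/2$. Each updated entry is a convex combination of its old value and of targets $r+\gamma v_t$, which lie in $[\gamma m_t,\,X_t+C\tau_t]$. Consequently,

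$$
(1-\gamma)X_t\le C_0\tau_t,\qquad X_{t+1}\le X_t+C\tau_t,\qquad q_{t+j}(x)\ge\min\{q_t(x),\gamma^jm_t\}. \tag{3}
$$

In particular, $m_{t+j}\ge\gamma^jm_t$.

**The leading skeleton.** Choose one greedy pair at each state. Choose also a largest remaining pair, the *runner-up*, and let $z_t$ be its value. Ties may be broken arbitrarily. These pairs form the *leading skeleton*, whose smallest value is $y_t:=\min\{m_t,z_t\}$.

Among all skeletons, the leading one maximizes the smallest inside value and minimizes the largest outside value. To see this, replace the pairs of any skeleton by the best pairs at the same states, and then replace its non-greedy pair by the runner-up. Neither replacement worsens either quantity. In particular, the largest value outside the leading skeleton is $Z_t$.

**Checkpoints.** Appendix B fixes a constant $R\ge1/\tau_0$ and integers $D_0$ and $D$, with $D$ a multiple of $D_0$. Time $t$ is *regular* if $m_t$, and the current values of all pairs in $\mathcal D_{t-1}$, are at least $X_t-R\bar\tau_t$. Time $\sigma_0=0$ is regular, since the buffer is empty. Let $\sigma_{i+1}$ be the first regular time of the form $\sigma_i+D+jD_0$ with $j\ge0$. The interval $[\sigma_i,\sigma_{i+1})$ is a *block*.

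**Notation for one block.** We condition on the history at the start $t_0$ of the block. Symbols without a time index refer to $t_0$, and primed symbols refer to the end of the block. The block has length $n$, and $\mathcal K$ is the leading skeleton at $t_0$. The words "greedy" and "runner-up" also refer to $t_0$. By regularity and (3),

$$
X-m\le2R\tau,\qquad y'\ge\min\{y,\gamma^nm\}. \tag{4}
$$

A pair is *touched* if it is in $\mathcal D_{t_0-1}$ or is played during the block. Untouched pairs keep their values. Let $G$ be the event that no pair outside $\mathcal K$ is touched. On $G$, we have $Z'\le Z$.

For a small parameter $\varepsilon>0$, define

$$
\hat m:=\min\{m,\varepsilon L\tau\},\qquad\lambda(b):=e^{-(\hat m-b)^+/\tau},\qquad h:=\lambda(y)=\lambda(z).
$$

The block is *low* if $m\le\varepsilon L\tau$, and *high* otherwise.

**Lemma 1 (Block Estimates).** *The following hold for all sufficiently small $\varepsilon$, with $c$ and $C$ independent of $\varepsilon$.*

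*(a) For $b\ge0$ and $i\ge0$, we have $\exp(-(m_{t_0+i}-b)^+/\tau_{t_0+i})\le\lambda(b)A^{\varepsilon i}$. In particular, the right side bounds $\pi_{t_0+i}(a|s)$ whenever $q_{t_0+i}(s,a)\le b$.*

*(b) For every set $E$ of at most two pairs, including the empty set,*

$$
\mathbb E\big[e^{cn}\,\mathbf 1\{\text{all pairs in }E\text{ are touched}\}\big]\le C\prod_{x\in E}\lambda(q(x)).
$$

*(c) In a low block, the following* progress event *has probability at least $ch$: the length is $n=D$, only pairs in $\mathcal K$ are played, $Z'\le Z$, and $y'\ge y+c\tau$.*

Below, small parameters are always taken small enough for (b) to control the exponentials in $n$ that appear.

We record one consequence. In a low block, let $d:=(m-y)/\tau$, so that $h=e^{-d}$. Since $(1-\gamma)m\le\varepsilon\tau$, (4) gives $(y-y')^+/\tau\le(\varepsilon n-d)^+$. Therefore

$$
\mathbb E\big[e^{8(y-y')^+/\tau}-1\big]\le h\,\mathbb E[e^{8\varepsilon n}-1]\le C\varepsilon h. \tag{5}
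$$

Thus $y/\tau$ gains at rate at least $ch$ and loses at rate at most $C\varepsilon h$.

### A.2 Proof of Theorem 1

Let $\tau_*:=\tau_\sigma$. Every block starting in $[\sigma,\sigma+T)$ has $\tau\in[\tau_*/A,A\tau_*]$. For such a block, define

$$
w:=\exp\Big(\frac{Z-y}{2A\tau_*}\Big),\qquad u:=\frac{(y-Z)^+}\tau,\qquad
\xi:=\min\Big\{\varepsilon L,\ \sum_{t\in\text{block}}\rho_t+\frac{(Z'-Z)^+}{\tau_*}\Big\}.
$$

We call $\xi$ the *cost* of the block. If $y<Z$, then $y=m$. Together with (4), this gives $e^{-u/2}\le w\le C$. We use the potential $\phi(w):=2-e^{-\nu w}\in[1,2]$, where $\nu$ is a constant chosen below.

**Step 1: the potential decreases in a low block.** In a low block, $\lambda(Z)=he^{-u}\le hw$. Lemma 1(c), inequality (5) and Lemma 1(b) give, respectively,

$$
\mathbb E(w-w')^+\ge c_2hw,\qquad \mathbb E[(w'-w)^+\mathbf 1_G]\le C_2\varepsilon hw,\qquad \Pr(G^c)\le C_2hw.
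$$

We also have the pointwise inequality

$$
e^{-\nu w'}\ge e^{-\nu w}\big[1+\nu(w-w')^+-\nu(w'-w)^+\mathbf 1_G-\mathbf 1_{G^c}\big].
$$

Fix $\varepsilon\le c_2/(2C_2)$ and $\nu:=2(C_2+1)/c_2$. Taking expectations and using $w\le C$, we obtain

$$
\mathbb E\phi(w')\le\phi(w)-e^{-\nu w}hw\le\phi(w)-c_3hw. \tag{6}
$$

**Step 2: the cost of a low block.** We always have $\rho_t\le S$. There are three cases.

- On $G$, Lemma 1(a) gives $\xi\le\min\{Sn,\ Cn\lambda(Z)A^{\varepsilon n}\}$.
- Suppose that $G$ fails and exactly one non-greedy pair is touched. That pair and the greedy pairs form a skeleton, so $Z'\le z\le y+2R\tau$. Hence $\xi\le C(n+u)$. By Lemma 1(b), the expectation of $e^{cn}$ on this event is at most $C\lambda(Z)$.
- Suppose that at least two non-greedy pairs are touched. If $n\le L$, then $\beta n\le1$, and (3) gives $Z'\le X+Cn\tau$. If $n>L$, then $\xi\le n$. In both cases, $\xi\le C(n+u+d)$. One of the two pairs lies outside $\mathcal K$, so the expectation of $e^{cn}$ on this event is at most $C\lambda(Z)h$.

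For all sufficiently small $\theta>0$, it follows that

$$
\mathbb E[e^{\theta\xi}-1]\le\theta\,\mathbb E[\xi e^{\theta\xi}]
\le C\theta\lambda(Z)\big(1+e^{u/2}+he^{(u+d)/2}\big)\le C\theta he^{-u/2}\le C_3\theta hw.
$$

Fix such a $\theta\le\min\{1/4,\ c_3/(2C_3)\}$. Since $\phi\le2$, inequality (6) yields

$$
\mathbb E[e^{\theta\xi}\phi(w')]\le\mathbb E\phi(w')+2\,\mathbb E[e^{\theta\xi}-1]\le\phi(w).
$$

**Step 3: high blocks.** Suppose that the block is high and $Z\le\varepsilon L\tau/2$. Then $\lambda(Z)\le e^{-\varepsilon L/2}$. Using the first case of Step 2 on $G$, and $\xi\le\varepsilon L$ on $G^c$, we get $\mathbb E[e^{\theta\xi}-1]\le Ce^{-\varepsilon L/4}$.

The event $G\cap\{n\le L/4\}$ has probability at least $1-Ce^{-cL}$. On this event, $\gamma^nm\ge3\varepsilon L\tau/4$, so (4) gives $w'\le\max\{w,e^{-\varepsilon L/(8A^2)}\}$. The function $\phi$ is increasing, Lipschitz and takes values in $[1,2]$. For large $L$, therefore,

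$$
\mathbb E[e^{\theta\xi}\phi(w')]\le(1+e^{-c_4L})\,\phi(w). \tag{7}
$$

By Step 2, (7) also holds in low blocks.

**Step 4: stopping.** Take the constant in the theorem to be $c\le\min\{\varepsilon/(4A),c_4,\theta\}$. Add the costs of the blocks from $\sigma$ onwards. Stop at $\sigma^+$, or earlier if the total reaches $k$.

While the total is below $k\le\varepsilon L$, no cost has been truncated. Hence $Z\le Z_\sigma+k\tau_*\le\varepsilon L\tau/2$, and (7) applies to the next block. There are at most $T\le e^{c_4L}$ blocks, so the stopped total $\Xi$ satisfies

$$
\mathbb Ee^{\theta\Xi}\le2(1+e^{-c_4L})^T\le6.
$$

If $\Xi<k$, the quantity in the theorem is at most $\Xi$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

We may assume $\eta\le\min\{1,\delta/2\}$. We first analyze the clipped rule $\tau_{t+1}=\max\{\tau_te^{g_t},\bar\tau_t/2\}$, which is tame. We then show that the clipping is inactive.

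Let $c_*$ be the constant of Theorem 1. Set $T_0:=\lfloor\min\{1/\beta,e^{c_*L}\}\rfloor$, which is at least $L/2$ for large $L$. Set $k:=\eta_1L$ for a small constant $\eta_1\le c_*$. Partition time into consecutive *epochs* $[\sigma,\sigma^+)$ as in Theorem 1, with $T=T_0$. An epoch is *good* if the quantity in Theorem 1 is less than $k$.

**Intervals covered by good epochs.** Such an interval $I$ meets at most $2+|I|/T_0$ epochs. Therefore

$$
\sum_{t\in I}\rho_t\le2\eta_1(L+|I|).
$$

By (1), there is $C_\eta\ge1$ such that $\sum_s\mathcal H(\pi_t(\cdot|s))\le\ln2+\eta/2+C_\eta\rho_t$. Taking $\eta_1\le\eta/(12C_\eta)$ gives

$$
\sum_{t\in I}\Big(\sum_s\mathcal H(\pi_t(\cdot|s))-\ln2\Big)\le\frac\eta2|I|+\frac\eta6(L+|I|). \tag{8}
$$

The right side is at most $\eta|I|$ when $|I|\ge L/2$. Since $\hat{\mathcal H}_t\le\sum_s\mathcal H(\pi_t(\cdot|s))$ and $\beta L\le1$, we obtain

$$
\sum_{t\in I}g_t\ge\beta(\delta-\eta)|I|\ \text{ if }|I|\ge L/2,\qquad\text{and}\qquad\sum_{t\in I}g_t\ge-\frac16\ \text{ always}. \tag{9}
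$$

**All epochs up to $e^{cL}$ are good.** If $T_0=\lfloor e^{c_*L}\rfloor$, the first epoch covers the whole period for small $c$. It is good with probability at least $1-6e^{-c_*\eta_1L}$.

Otherwise, $T_0\ge1/(2\beta)$. By (9), each good epoch multiplies the temperature by at least $\Gamma:=e^{\delta/4}$. Hence

$$
Z_{\sigma^+}/\tau_{\sigma^+}\le(Z_\sigma/\tau_\sigma+k)/\Gamma.
$$

As long as all earlier epochs are good, induction gives $Z_\sigma/\tau_\sigma\le1/\tau_0+k/(\Gamma-1)$. This is at most $c_*L$ when $\eta_1$ is small and $L$ is large. Theorem 1 then applies to the next epoch, which fails with probability at most $6e^{-c_*\eta_1L}$. For small $c$, a union bound shows that all epochs starting before $e^{cL}$ are good with probability at least $1-e^{-cL}$.

**Removing the clipping.** The first use of the clipping would require an interval with $\sum_{t\in I}g_t<-\ln2$, which (9) excludes. On the event above, the clipped and original algorithms therefore coincide up to time $e^{cL}$. The three claims follow from the bound on $\sum\rho_t$, (8) and (9), applied to $I=[0,T)$. ∎

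### A.4 Proof of Theorem 3

Here $L\le1/(1-\gamma)\le2L$. By A.3, the clipped and original algorithms coincide up to time $e^{cL}$ with probability at least $1-e^{-cL}$. It thus suffices to treat a tame temperature.

Call the run *clean* while only pairs in the given skeleton $\mathcal K$ have been played. In a clean run, all other entries are zero and all observed rewards are zero. We may therefore take $\mathcal K$ as the leading skeleton, and $G$ is the event that the run stays clean through the block.

For a small constant $\vartheta\in(0,1)$, define

$$
\chi:=X/\tau\le2C_0L,\qquad W:=\exp\big((\vartheta X-y)/\tau\big)\le e^{2\vartheta C_0L}.
$$

We choose $\varepsilon$ small, then $\vartheta$ small, and finally $\beta/(1-\gamma)$ small. We claim that every block that starts clean satisfies

$$
\mathbb E[W'\mathbf 1_G]\le(1-ch)W+e^{-cL}. \tag{10}
$$

**Negligible cases.** By Lemma 1(b), the event $n>L/4$ contributes at most $e^{-cL}$ when $\vartheta$ is small. We therefore work on $G_1:=G\cap\{n\le L/4\}$, on which all temperatures in the block lie in $[\tau/2,A\tau]$.

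If the block is high and $y\ge\varepsilon L\tau/2$, then (4) gives $y'\ge\varepsilon L\tau/2$. In that case $W'\le\exp(2\vartheta C_0L-\varepsilon L/(2A))\le e^{-cL}$, which proves (10). From now on, the block is either low, or high with $y<\varepsilon L\tau/2$.

**Terms that increase $\ln W$.** Each $\omega_i$ below is set to zero outside $G_1$.

1. Let $X^+$ be the maximum of $X$ and of all $v_t(s)$ in the block, so that $X'\le X^+$. Put $\omega_1:=2\vartheta(X^+-X)/\tau$. We always have $X^+-X\le Cn\tau$. If the runner-up is untouched, then $v_t(s)\le X_t+A\tau_te^{-(m_t-z)^+/\tau_t}$, and Lemma 1(a) gives $X^+-X\le Cn\tau hA^{\varepsilon n}$. Applying Lemma 1(b) to the runner-up for the remaining case, we get $\mathbb E[e^{4\omega_1}-1]\le C\vartheta h$.
2. Put $\omega_2:=2(y-y')^+/\tau$. In a low block, (5) gives $\mathbb E[e^{4\omega_2}-1]\le C\varepsilon h$. In the remaining high case, $\omega_2=0$ by (4).
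3. The change of temperature contributes at most $|\vartheta X-y|\,|1/\tau'-1/\tau|\le A\beta n\chi=:\omega_3$. Since $\beta\chi$ is small, $\mathbb E[e^{4\omega_3}-1]\le C\beta\chi$.

**Terms that decrease $\ln W$.** In a low block, the progress event raises $y$ by $c\tau$. Discounting also lowers $X$, as we now show.

Let $F$ be the event that the first $D_0$ steps play only greedy pairs, play every greedy pair, and use minibatches containing only the newest transition. During these steps, the greedy pairs remain within $C\tau$ of the largest entry by (3) and (4). Lemma 2 therefore gives $\Pr(F)\ge c$.

All targets in the block are at most $\gamma X^+$. On $F\cap G_1$, every greedy pair thus ends with value at most $(1-\alpha(1-\gamma))X^+$. Every other pair ends with value at most $\max\{z,\gamma X^+\}$. It follows that

$$
X'\le X^+-\alpha(1-\gamma)X+C\tau h.
$$

Indeed, the last term is needed only when $z>X-\alpha(1-\gamma)X\ge X-C_0\tau$. In that case $h\ge e^{-C_0}$, so $\alpha(1-\gamma)X\le C\tau h$. We account for this term by $\omega_4:=2C\vartheta h$.

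**Proof of (10).** On $G_1$, we have shown that

$$
\ln(W'/W)\le\sum_{i=1}^4\omega_i-\omega,\qquad \omega:=c\,\mathbf 1\{\text{low block and progress}\}+c\,\vartheta(1-\gamma)\chi\,\mathbf 1_F.
$$

The variable $\omega$ is nonnegative and bounded by a constant. By convexity,

$$
e^{\sum_i\omega_i-\omega}\le e^{\sum_i\omega_i}-(1-e^{-\omega})\le\tfrac14\sum_ie^{4\omega_i}-c\,\omega.
$$

Taking expectations gives

$$
\mathbb E[W'\mathbf 1_{G_1}]\le W\big[1+C(\varepsilon+\vartheta)h-ch\,\mathbf 1\{\text{low}\}+C\beta\chi-c\vartheta(1-\gamma)\chi\big].
$$

In a low block, our choice of parameters gives (10). In the remaining high case, $h\le e^{-\varepsilon L/2}$. Then $hW\le e^{-cL}$, and (10) follows again.

**The probability of leaving $\mathcal K$.** Lemma 1(b) gives

$$
\Pr(G^c)\le C\lambda(0)\le ChW+Ce^{-\varepsilon L},
$$

because $\lambda(0)=he^{-y/\tau}\le hW$ in a low block. Now sum (10) over $T$ blocks, starting from a clean checkpoint with potential $W$. The probability that the run stops being clean during these blocks is at most $C_4W+CTe^{-cL}$.

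It remains to reach a small value of $W$. Fix an integer $i$ and require progress in each of the first $i$ blocks. For $L$ large in terms of $i$, these blocks are low and the temperature stays in $[\tau_0/2,2\tau_0]$. Moreover, $h$ is bounded below in terms of $i$. This event therefore has probability at least some $c_i>0$, independent of $\beta$ and $\gamma$.

On this event, the run is clean, $y\ge ci\tau_0$ and $X\le Ci\tau_0$. Hence $W\le e^{-ci}$ for small $\vartheta$. Choose $i$ so that $C_4W\le1/4$. Then choose $T=e^{c'L}$ with $c'$ so small that $CTe^{-cL}\le1/4$. The run stays clean for $T$ iterations with probability at least $c_i/2$. ∎

### A.5 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** The centered value is $\tau_t\ln\big(\frac1A\sum_ae^{q_t(s,a)/\tau_t}\big)$, which lies between the smallest and largest entries at $s$. For either critic, induction therefore gives $0\le q_t\le Q:=(1+\zeta\ln A)/(1-\gamma)$.

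Let $p_b\propto e^{b\,q_t(s,\cdot)}$. Differentiating its entropy with respect to $b$ gives

$$
\ln A-\mathcal H(\pi_t(\cdot|s))=\int_0^{1/\tau_t}b\,\mathrm{Var}_{p_b}(q_t(s,\cdot))\,db\le\frac{Q^2}{8\tau_t^2}.
$$

Thus $g_t\le0$ whenever $\tau_t\ge Q/\sqrt{8(\ln A-\bar{\mathcal H})}$. One step multiplies the temperature by at most $A$, so $\tau_t\le\tau_{\max}$. The entropy bound follows from $\sum_{t<T}g_t=\ln(\tau_T/\tau_0)$. ∎

**Corollary 1.** Until the first reward, $q_t=0$ and the policy is uniform. By Lemma 2, any given pair is then played within $S$ steps with probability at least $c$. This proves the first claim.

For the second claim, Proposition 1 gives $\frac1T\sum_{t<T}\hat{\mathcal H}_t\ge\ln2+\delta/2$. So there are at least $cT$ times at which some state $s$ has entropy at least $\ln2+\delta/4$. At each such time, (1) gives a pair $(s,a)\notin\mathcal K$ with $\pi_t(a|s)\ge c$.

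With conditional probability at least $c$, the run reaches $s$ within $S-1$ steps while each minibatch contains only the newest transition. On arrival, $q(s,\cdot)$ is unchanged and the temperature has changed by a bounded factor. The action $a$ is then played with probability at least $c$. Select these times successively, at least $S$ apart, and apply the Azuma–Hoeffding inequality to the first $\lfloor c'T\rfloor$ of them. ∎

### A.6 Proof of Theorem 4

Measure values in units of the current temperature. In the stated region, $v(s)\in[\ell-1+\ln2,\ \ell+1+\ln2+\psi]$. Since $\gamma(\ell+\ln2)=\ell$ and $\psi+1/\tau\le1-\gamma$, every target lies in $[\ell-\gamma,\ \ell+1]$. Note also that $\ell+1\le1/(1-\gamma)$.

Each selected action has probability at least $1/(2e^2+\psi)\ge1/16$. The other actions have total probability at most $\psi$. By (1), $\beta\delta/2\le g_t\le\beta\bar{\mathcal H}$.

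After the critic update, a selected entry lies in $[\ell-1+\alpha\mu(1-\gamma)/16,\ \ell+1]$. Passing to the new temperature multiplies it by $e^{-g_t}$. This lowers it by at most $\beta\bar{\mathcal H}/(1-\gamma)\le\alpha\mu(1-\gamma)/16$, so it remains in $[\ell-1,\ell+1]$.

After the critic update, an unselected entry is nonnegative and at most

$$
1+\frac{\alpha\psi}{1-\gamma}\le1+\frac{\beta\delta}2\le e^{g_t}.
$$

At the new temperature it therefore lies in $[0,1]$. Finally, the temperature increases, so the region is invariant. ∎

## B Helper Lemmas

**Lemma 2 (Steering).** *In an ergodic MDP, fix a state $s^*$. From any state, and whatever actions are played, one can choose successors of positive probability so as to reach $s^*$ within $S-1$ steps.*

*Proof.* Let $U_0:=\{s^*\}$. Obtain $U_{j+1}$ from $U_j$ by adding every state from which all actions enter $U_j$ with positive probability. Suppose that this sequence stopped at a proper subset $U$. Then every state outside $U$ would have an action that avoids $U$, which contradicts ergodicity. Hence $U_{S-1}$ contains all states, and we can lower the index $j$ at every step. ∎

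We now return to the setting of A.1. A step is *direct* if its minibatch consists of $B$ copies of the newest transition. This has conditional probability at least $N^{-B}$. A direct step changes only the pair just played.

Let $\mathcal J$ be a set of pairs containing at least one pair at each state, and let

$$
m_t^{\mathcal J}:=\min_s\max_{a:\,(s,a)\in\mathcal J}q_t(s,a).
$$

A *$\mathcal J$-step* is a direct step that plays a currently best pair of $\mathcal J$ at the current state. Set $D_0:=2S^2+N$ and $\kappa_0:=\min\{\alpha/2,1-\alpha\}$.

**Lemma 3 (Sweep).** *Fix a time $t$, a state $s^*$, and numbers $0\le b\le m^{\mathcal J}_t$ and $f\ge0$. One can choose successors of positive probability during $D_0$ consecutive $\mathcal J$-steps so that the following hold.*

1. *Every pair played ends with value at least $\gamma^{D_0}b$.*
2. *If $v_{t+j}(s^*)\ge\gamma^jb+f$ for all $j<D_0$, then $m^{\mathcal J}_{t+D_0}\ge\gamma^{D_0}b+\kappa_0^{D_0}f$.*

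*Proof.* Define the *excess* of a quantity at time $t+j$ as its value minus $\gamma^jb$. By (3), every $v_{t+j}(s)$ has nonnegative excess.

Consider a pair with excess $f_1\ge0$. If it is not played, its excess does not decrease. If it is played, and the value $v$ of its successor has excess $f_2$, then its new excess is at least

$$
(1-\alpha)f_1+\alpha\gamma f_2\ge\kappa_0(f_1+f_2). \tag{11}
$$

Every state therefore keeps a pair in $\mathcal J$ with nonnegative excess. This proves the first claim.

Call a state *marked* at time $t+j$ if one of its pairs in $\mathcal J$ has excess at least $\kappa_0^jf$. By (11), marked states stay marked. A step into $s^*$ or into a marked state marks its origin.

While some state is unmarked, perform the following round: steer to that state, take one step, and steer to $s^*$. After leaving the chosen state, consider the first step that enters $s^*$ or a state marked before the round. Its origin was unmarked before the round and is now marked. Each round has fewer than $2S$ steps, so all states are marked within $2S^2$ steps. The remaining successors are arbitrary. ∎

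**Contracting sweeps.** Let $\Delta^{\mathcal J}_t:=(X_t-m_t^{\mathcal J})/\bar\tau_t$. Apply Lemma 3 with $b=m_t^{\mathcal J}$ and with $s^*$ the state of a largest entry. By (11), we may take $f=\kappa_0^{D_0}(X_t-b)$. We call the resulting event a *contracting sweep*.

Let $\kappa_1:=\kappa_0^{2D_0}$. By (3) and the monotonicity of $\bar\tau_t$, there is a constant $C_1$ with the following properties.

- We always have $\Delta^{\mathcal J}_{t+D_0}\le\Delta^{\mathcal J}_t+C_1$.
- After a contracting sweep, $\Delta^{\mathcal J}_{t+D_0}\le(1-\kappa_1)\Delta^{\mathcal J}_t+C_1$.
- After a contracting sweep, $m_{t+D_0}$ and the values of all pairs in the buffer are at least $X_{t+D_0}-(\Delta_t^{\mathcal J}+C_1)\bar\tau_{t+D_0}$. This uses $D_0\ge N$ and the first claim of Lemma 3.

When $\mathcal J$ contains all pairs, we write $\Delta_t$. A contracting sweep then has conditional probability at least a constant $p>0$, since a currently best action has probability at least $1/A$.

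Choose $\theta_0>0$, and then $R_0\ge\max\{2C_1/\kappa_1,1/\tau_0\}$, such that

$$
e^{\theta_0C_1}(1-p)\le1-p/2,\qquad e^{\theta_0(C_1-\kappa_1R_0)}\le1/4.
$$

Set $R:=R_0+C_1$. A contracting sweep that starts with $\Delta^{\mathcal J}_t\le R_0$ then ends at a regular time. Every contracting sweep satisfies

$$
\Delta^{\mathcal J}_{t+D_0}\le\max\{R_0,\ (1-\kappa_1/2)\Delta^{\mathcal J}_t\}.
$$

Finally, choose an integer $J$ with $(1-\kappa_1/2)^{J-1}(R+2C_1)\le R_0$, and set $D:=(J+2)D_0$. None of these constants depends on $\varepsilon$.

**Proof of Lemma 1(a).** We have $m_{t_0+i}\ge\gamma^i\hat m$ and $\tau/\tau_{t_0+i}\ge1-i\beta\ln A$. Since $\ln A\ge1$ and $\hat m\le\varepsilon L\tau$,

$$
\frac{(m_{t_0+i}-b)^+}{\tau_{t_0+i}}\ge\frac{(\hat m-b)^+-i(1-\gamma+\beta\ln A)\hat m}{\tau}\ge\frac{(\hat m-b)^+}\tau-i\varepsilon\ln A.
$$

The bound on $\pi$ follows because every state has an action with value at least $m_{t_0+i}$. ∎

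**Proof of Lemma 1(b).** We use an exponential drift argument in the style of Hajek (1982). Treating the cases $\Delta_t\le R_0$ and $\Delta_t>R_0$ separately, the choices above give

$$
\mathbb E\big[e^{\theta_0\Delta_{t+D_0}}\mathbf 1\{t+D_0\text{ is not regular}\}\mid\mathcal F_t\big]\le(1-p/4)\,e^{\theta_0\Delta_t}.
$$

Divide time after $t_0$ into segments of length $D_0$, numbered from zero. Let

$$
M_j:=e^{\theta_0\Delta_{t_0+jD_0}}\mathbf 1\{n>jD_0\}.
$$

Then $M_0\le C$ and $M_{j+1}\le CM_j$. Once $(j+1)D_0\ge D$, the conditional expectation of $M_{j+1}$ is at most $(1-p/4)M_j$.

A pair in the initial buffer has $\lambda(q(x))\ge e^{-2R}$ by regularity. It can be removed from $E$ at the cost of a constant factor. Every other pair keeps its value until it is first played. By (a), the conditional probability that this happens in segment $i$ is at most $D_0\lambda(q(x))A^{\varepsilon(i+1)D_0}$. For two pairs first played in the same segment, successive conditioning gives the product of these bounds.

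Now specify the segments, among $0,\dots,j$, in which the pairs of $E$ are first played. Use the preceding probability bounds and $M_{i+1}\le CM_i$ on these segments. On the others, use the drift bound wherever it applies. Since $\mathbf 1\{n>jD_0\}\le M_j$, summing over the specifications gives

$$
\Pr\big(n=(j+1)D_0,\ \text{all of }E\text{ touched}\big)\le C(j+1)^2(1-p/4)^jA^{2\varepsilon(j+1)D_0}\prod_{x\in E}\lambda(q(x)).
$$

The drift bound also shows that $n$ is almost surely finite. For small $\varepsilon$ and $c$, multiplying by $e^{c(j+1)D_0}$ and summing over $j$ proves the claim. ∎

**Proof of Lemma 1(c).** Let $s^\circ$ be the state at which $\mathcal K$ has two pairs. Measure excess at time $t_0+j$ relative to $\gamma^jy$. We prescribe $D$ direct steps in three stages.

1. Both pairs of $\mathcal K$ at $s^\circ$ keep nonnegative excess. Hence $v_{t_0+j}(s^\circ)\ge\gamma^jy+(\tau/2)\ln2$. *This is where the entropy bonus enters.* Apply Lemma 3 with $\mathcal J=\mathcal K$, $s^*=s^\circ$, $b=y$ and $f=(\tau/2)\ln2$. Afterwards, every state has a pair in $\mathcal K$ with excess at least $c\tau$.
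2. Steer to $s^\circ$ by $\mathcal K$-steps, and play the smaller of its two pairs in $\mathcal K$. By (11), every pair in $\mathcal K$ now has excess at least $c\tau$. Add $\mathcal K$-steps until this stage has length $D_0$.
3. At this point, $\Delta^{\mathcal K}\le R+2C_1$. Perform $J$ contracting sweeps with $\mathcal J=\mathcal K$. The last one starts with $\Delta^{\mathcal K}\le R_0$, so it ends at a regular time.

Thus $n=D$. No entry outside $\mathcal K$ has changed, so $Z'\le Z$. By (11), every pair in $\mathcal K$ ends with excess at least $c_1\tau$, where $c_1$ is independent of $\varepsilon$. Since the block is low,

$$
y'\ge\gamma^Dy+c_1\tau\ge y+(c_1-D\varepsilon)\tau\ge y+c_1\tau/2
$$

for small $\varepsilon$.

It remains to bound the probability of these steps. Each prescribed successor and each direct minibatch has probability at least $c$. By (3) and (4), the pair played in a $\mathcal K$-step is within $C\tau$ of the largest entry, so it also has probability at least $c$.

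The single exceptional pair in stage 2 is within $m-y+C\tau$ of the largest entry. The temperature at that step is at least $\tau/(1+C\beta)$, and $\beta m\le\varepsilon\tau$. This pair is therefore played with probability at least $c\,e^{-(m-y)/\tau}=ch$. Multiplying over the $D$ steps completes the proof. ∎
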